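\documentclass[twocolumn]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\Psf}{\mathcal{P}_{sf}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{A Short Proof of Recursive Feasibility and Safety for a Robust Predictive Safety Filter}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the main theorem of Shaw Cortez, Drgona, Vrabie, and Halappanavar on robust predictive safety filters. The theorem concerns discrete-time, time-varying systems with Lipschitz dynamics and constraints and a bounded additive disturbance. It assumes a Lipschitz, robust barrier function whose terminal set lies within the tightened constraints, and states that an initially feasible filter stays feasible and keeps the system safe. The proof is one induction on backward reachable sets, with no candidate control sequence and no comparison of trajectories. It needs no additional assumptions and applies to every feasible input, optimal or not.
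\end{abstract}

\section{Introduction}

Control barrier functions certify that a nonlinear system can be kept within its constraints. Predictive safety filters \cite{WZ21,WZ23} enlarge the certified region by asking only that a predicted trajectory end in a known safe set. Shaw Cortez, Drgona, Vrabie, and Halappanavar \cite{SDVH} designed such a filter for perturbed, time-varying systems. Their main result \cite[Theorem~1]{SDVH} is that the filter is recursively feasible and safe.

Its proof, however, involves considerable bookkeeping. A first estimate compares the perturbed trajectory with the predicted one. The previous plan is then shifted and extended to a candidate plan, a second estimate compares the two predictions, and the constraints are checked in three groups.

Shifting the previous plan is the usual method in robust model predictive control (MPC). It is used by Chisci et al.\ \cite{CRZ} for linear systems and by K\"ohler et al.\ \cite[Theorem~1]{KSMA} for incrementally stabilizable systems, and it remains in use for safety filters \cite[Theorem~4]{SX}. The closest predecessor of the theorem is due to Lim\'on et al.\ \cite{LAC}, who used the same geometric Lipschitz margins and a pair of nested terminal sets for time-invariant systems. A second line of work reasons about sets of states. Backward set recursions go back at least to Bertsekas and Rhodes \cite{BR}, and Kerrigan and Maciejowski \cite{KM} characterized robust feasibility of MPC by set inclusions. Parsi et al.\ \cite[Theorem~1]{PBSGS} pointed out that recursive feasibility already implies constraint satisfaction.

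In this work, we adopt the set viewpoint of \cite{BR,KM} and the observation of \cite{PBSGS}. These reduce the theorem to an inclusion between two backward reachable sets, which still has to be proved. Our contribution is to state this inclusion at every stage of the horizon, where it becomes an easy induction: the last stage is the barrier condition, and each stage implies the one before it. The induction uses the same elementary Lipschitz inequalities as \cite{LAC,SDVH}, but it handles only two points and one input at a time. We are not aware of an earlier proof in this form.

Section~\ref{sec:background} fixes the setting. Section~\ref{sec:filter} recalls the assumptions and the filter, and then gives the whole proof in Section~\ref{sec:analysis}, using no outside result. Section~\ref{sec:extensions} records two consequences, and Section~\ref{sec:examples} gives two scalar examples.

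\section{Background}\label{sec:background}

\subsection{Notation and Preliminaries}

We write $\N=\{0,1,2,\dots\}$ and fix a norm $\|\cdot\|$ on $\R^n$. A function $g$ is \emph{$L$-Lipschitz on} $\mathcal{D}\subset\R^n$, where $L\ge0$, if $\|g(x,\cdot)-g(z,\cdot)\|\le L\|x-z\|$ for all $x,z\in\mathcal{D}$ and all common values of the other arguments. This property is called local Lipschitz continuity on $\mathcal{D}$ in \cite{SDVH}. Empty sums are zero, and $0^0=1$.

\subsection{Problem Formulation}

The system is
\begin{equation}\label{eq:system}
x_{k+1}=f(x_k,u_k,k)+d(x_k,u_k,k),\quad k\in\N,
\end{equation}
with state $x_k\in\R^n$, input $u_k$ in a compact set $\cU\subset\R^m$, known model $f$, and unknown disturbance $d$. A function $b:\R^n\times\N\to\R$ specifies the safe sets
\[
\cX(k)=\{x\in\R^n: b(x,k)\ge0\}.
\]
A nominal control law $u_{nom}:\R^n\times\N\to\cU$ is given.

\begin{problem}
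Modify the inputs proposed by $u_{nom}$, within $\cU$, so that the solution of \eqref{eq:system} never leaves the safe sets.
\end{problem}

\section{Robust Predictive Safety Filter}\label{sec:filter}

\subsection{Robust Barrier Functions}

Fix a horizon $N\ge1$. The following assumptions are those of \cite{SDVH}, with the same numbering.

\begin{assumption}\label{asm:f}
The model $f$ is $L_f$-Lipschitz on a set $\cW$ that contains every $\cX(k)$. Moreover, $\|d(x,u,k)\|\le L_d<\infty$ for all $k\in\N$, $x\in\cX(k)$, and $u\in\cU$.
\end{assumption}

All margins are expressed through the numbers
\begin{equation}\label{eq:radii}
\eps_l=L_d(L_f)^l,\qquad r_l=\eps_0+\dots+\eps_{l-1}.
\end{equation}

\begin{assumption}\label{asm:bh}
The functions $b$ and $h:\R^n\times\N\to\R$ are respectively $L_b$- and $L_h$-Lipschitz on a set $\cY$. This set contains the closed ball of radius $r_N$ about each point of each $\cX(k)$.
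\end{assumption}

The tightened sets, for $0\le l\le N$, and the terminal set are
\begin{align*}
\cX^l(k)&=\{x\in\R^n: b(x,k)\ge L_b r_l\},\\
\cX_f^N(k)&=\{x\in\R^n: h(x,k)\ge L_h\eps_{N-1}\}.
\end{align*}
In particular, $\cX^l(k)\subset\cX^0(k)=\cX(k)$.

\begin{definition}\label{def:barrier}
The function $h$ is an $N$-step robust, discrete-time barrier function if, whenever $h(x,k)\ge0$, some $u\in\cU$ satisfies $f(x,u,k)\in\cX_f^N(k+1)$.
\end{definition}

\begin{assumption}\label{asm:barrier}
The function $h$ satisfies Definition~\ref{def:barrier}.
\end{assumption}

\begin{assumption}\label{asm:terminal}
$\cX_f^N(k)\subset\cX^N(k)$ for all $k\ge N$.
\end{assumption}

Assumption~4 of \cite{SDVH} also asks that the tightened and terminal sets be nonempty. We do not use this.

\subsection{Predictive Control}

At state $x$ and time $k$, the \textbf{safety filter problem} $\Psf(x,k)$ of \cite{SDVH} is to minimize $\|u_{nom}(x,k)-v_0\|$ over plans $(v_0,\dots,v_{N-1})\in\cU^N$, subject to $\hat x_0=x$ and
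\begin{equation}\label{eq:filter}
\begin{aligned}
\hat x_{l+1}&=f(\hat x_l,v_l,k+l), && 0\le l<N,\\
\hat x_l&\in\cX^l(k+l), && 0\le l<N,\\
\hat x_N&\in\cX_f^N(k+N).
\end{aligned}
\end{equation}
We call an input \emph{admissible} at $(x,k)$ if it is the first entry of a plan satisfying \eqref{eq:filter}. The filter applies the first entry of an optimal plan, which is one such input.

\subsection{Analysis}\label{sec:analysis}

Let $\cS_l(k)$ be the set of states at time $k$ from which stages $l,\dots,N$ of a plan can be completed. That is, $\cS_N(k)=\cX_f^N(k)$ and, for $0\le l<N$,
\begin{multline}\label{eq:sets}
\cS_l(k)=\{x\in\cX^l(k):\\
f(x,u,k)\in\cS_{l+1}(k+1)\text{ for some }u\in\cU\}.
\end{multline}
Unrolling \eqref{eq:sets} gives exactly \eqref{eq:filter}. Thus $\Psf(x,k)$ is feasible if and only if $x\in\cS_0(k)$, and the admissible inputs are then those $u\in\cU$ with $f(x,u,k)\in\cS_1(k+1)$.

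The following lemma says that an error of size $\eps_l$ costs one stage.

\begin{lem}\label{lem:main}
Let Assumptions~\ref{asm:f}--\ref{asm:terminal} hold, and let $0\le l<N$ and $k>l$. Then
\[
z\in\cS_{l+1}(k),\ \ \|x-z\|\le\eps_l\quad\Longrightarrow\quad x\in\cS_l(k).
\]
\end{lem}

\begin{proof}
We use downward induction on $l$, for all $k>l$ at once. By \eqref{eq:sets}, or by Assumption~\ref{asm:terminal} if $l=N-1$, we have $z\in\cX^{l+1}(k)$. Since $\eps_l\le r_N$, both $x$ and $z$ lie in $\cY$, so
\[
b(x,k)\ge L_b r_{l+1}-L_b\eps_l=L_b r_l .
\]
Hence $x\in\cX^l(k)$, and it remains to find $u\in\cU$ with $f(x,u,k)\in\cS_{l+1}(k+1)$.

If $l=N-1$, then $h(x,k)\ge h(z,k)-L_h\eps_{N-1}\ge0$, and Assumption~\ref{asm:barrier} supplies $u$.

If $l<N-1$, choose $u\in\cU$ with $f(z,u,k)\in\cS_{l+2}(k+1)$, as \eqref{eq:sets} allows. Since $x,z\in\cX(k)\subset\cW$,
\[
\|f(x,u,k)-f(z,u,k)\|\le L_f\eps_l=\eps_{l+1},
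\]
so $f(x,u,k)\in\cS_{l+1}(k+1)$ by the induction hypothesis.
\end{proof}

The case $l=0$ gives the main result. For optimal plans, it is \cite[Theorem~1]{SDVH}.

\begin{thm}\label{thm:main}
Let Assumptions~\ref{asm:f}--\ref{asm:terminal} hold, and let $\Psf(x_{k_0},k_0)$ be feasible for some $k_0\in\N$. Suppose that \eqref{eq:system} receives an admissible input at each time $k\ge k_0$ at which one exists. Then, for every $k\ge k_0$:
\begin{enumerate}
\item $\Psf(x_k,k)$ is feasible;
\item $x_k\in\cX(k)$.
\end{enumerate}
\end{thm}

\begin{proof}
Since $\cS_0(k)\subset\cX(k)$, both claims follow from $x_k\in\cS_0(k)$, which holds at $k_0$. If it holds at $k$, then $z=f(x_k,u_k,k)$ lies in $\cS_1(k+1)$, and $\|x_{k+1}-z\|\le L_d=\eps_0$ by Assumption~\ref{asm:f}. Lemma~\ref{lem:main} gives $x_{k+1}\in\cS_0(k+1)$.
\end{proof}

\begin{remark}[Comparison with the shifted plan]
The open-loop estimate \cite[Proposition~1]{SDVH} can be removed from the original proof by the observation of \cite{PBSGS} alone. What remains is the standard argument, as in \cite{LAC} and \cite[Theorem~1, Parts I, III, V]{KSMA}: construct a candidate plan and its trajectory, bound its distance from the old trajectory by induction, and verify the stage and terminal constraints along it. Lemma~\ref{lem:main} replaces these three steps, and uses each of the Lipschitz bounds on $b$, $h$, and $f$ once. The shifted plan can be recovered by unwinding the induction, but it never has to be written down.
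\end{remark}

\begin{remark}[Local hypotheses]
The model is Lipschitz only on $\cW$. A trajectory estimate therefore needs the candidate states to lie in $\cW$, which is known only after their constraints are checked. The proof in \cite{SDVH} makes the estimate first, and is completed by interleaving the two steps. In Lemma~\ref{lem:main}, $x\in\cX(k)$ is established before the bound on $f$ is used.
\end{remark}

\section{Extensions and Implementation}\label{sec:extensions}

\subsection{Event-Triggered Control}

The event-triggered filter \cite[Algorithm~1]{SDVH} simulates $u_{nom}$ on the model for $N$ steps. It applies $u_{nom}(x_k,k)$ if the simulated states satisfy the constraints, read at their prediction times as in \eqref{eq:filter}. Otherwise it solves $\Psf(x_k,k)$. We recover \cite[Corollary~1]{SDVH} as a special case of Theorem~\ref{thm:main}.

\begin{cor}
Under Assumptions~\ref{asm:f}--\ref{asm:terminal} and initial feasibility, both conclusions of Theorem~\ref{thm:main} hold for the event-triggered filter.
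\end{cor}

\begin{proof}
Both branches return an admissible input.
\end{proof}

\subsection{Reduction to a 1-step Robust Safety Filter}

A predictive problem can itself define a barrier function, as shown in \cite{WZ23} for a soft-constrained filter. Lemma~\ref{lem:main} gives a statement of this kind here.

\begin{cor}
Let Assumptions~\ref{asm:f}--\ref{asm:terminal} hold, and suppose that $\cS_1(k)$ is nonempty and closed for all $k\ge1$. For these $k$, define the $1$-Lipschitz function
\[
H(x,k)=L_d-\operatorname{dist}(x,\cS_1(k)).
\]
At $x\in\cX(k)$, an input $u\in\cU$ is admissible if and only if it meets the $1$-step barrier condition $H(f(x,u,k),k+1)\ge L_d$. If $k\ge1$ and $H(x,k)\ge0$, then $x\in\cX(k)$ and such an input exists.
\end{cor}

\begin{proof}
By closedness, $H(y,k+1)\ge L_d$ means $y\in\cS_1(k+1)$, which proves the first claim. If $H(x,k)\ge0$, a nearest point of $\cS_1(k)$ is within $\eps_0$ of $x$. Lemma~\ref{lem:main} then gives $x\in\cS_0(k)$.
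\end{proof}

\section{Examples}\label{sec:examples}

\subsection{Sharpness Example}

Let $n=m=1$, $\lambda>0$, $\cU=[0,1]$, and
\[
f=\lambda x+u,\quad d=-1,\quad b=x,\quad h=x-r_{N-1},
\]
with $L_f=\lambda$, $L_d=L_b=L_h=1$, and $\cW=\cY=\R$. Then $\cX^l(k)=[r_l,\infty)$ and $\cX_f^N(k)=[r_N,\infty)$. Since $r_{l+1}=\lambda r_l+1$, the model with $u=1$ maps $[r_l,\infty)$ onto $[r_{l+1},\infty)$. Hence all four assumptions hold, and $\cS_l(k)=[r_l,\infty)$. This set is exactly the closed $\eps_l$-neighborhood of $\cS_{l+1}(k)$, so none of the radii in Lemma~\ref{lem:main} can be increased in general.

\subsection{Example Without a Minimizer}

As in \cite{SDVH}, feasibility means that the constraints \eqref{eq:filter} can be met. If $f$ is continuous in $(x,u)$ and $b,h$ are continuous in $x$, the feasible plans form a closed subset of the compact set $\cU^N$, so a feasible problem also has a minimizer. Assumptions~\ref{asm:f}--\ref{asm:terminal} alone do not ensure this. In the previous example, take $f=\lambda x+\lceil u\rceil$ and $u_{nom}=0$. The assumptions still hold and the sets $\cS_l(k)$ are unchanged. At $x=0$ the admissible inputs form the interval $(0,1]$, which has no point nearest to $0$. Theorem~\ref{thm:main} applies to any of these inputs.

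\section{Conclusion}

Under the assumptions of \cite{SDVH}, recursive feasibility and safety of the robust predictive safety filter follow from one fact: every point within $\eps_l$ of a point of $\cS_{l+1}$ lies in $\cS_l$. The filter sends the predicted state from $\cS_0$ into $\cS_1$, and the disturbance can push it back no further than $\cS_0$. As in \cite{SDVH}, the barrier function is taken as given, and its construction for general time-varying systems is not addressed.

\begin{thebibliography}{10}

\bibitem{WZ21}
K.~P. Wabersich and M.~N. Zeilinger, ``A predictive safety filter for learning-based control of constrained nonlinear dynamical systems,'' \emph{Automatica}, vol.~129, 109597, 2021.

\bibitem{WZ23}
K.~P. Wabersich and M.~N. Zeilinger, ``Predictive control barrier functions: Enhanced safety mechanisms for learning-based control,'' arXiv:2105.10241, 2021.

\bibitem{SDVH}
W.~Shaw Cortez, J.~Drgona, D.~Vrabie, and M.~Halappanavar, ``A robust, efficient predictive safety filter,'' arXiv:2311.08496, 2023.

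\bibitem{CRZ}
L.~Chisci, J.~A. Rossiter, and G.~Zappa, ``Systems with persistent disturbances: Predictive control with restricted constraints,'' \emph{Automatica}, vol.~37, no.~7, pp.~1019--1028, 2001.

\bibitem{KSMA}
J.~K\"ohler, R.~Soloperto, M.~A. M\"uller, and F.~Allg\"ower, ``A computationally efficient robust model predictive control framework for uncertain nonlinear systems -- extended version,'' arXiv:1910.12081, 2019.

\bibitem{SX}
J.~Sun and H.~Xue, ``Contraction-tightened tube-free robust predictive safety filter,'' arXiv:2612.08450, 2026.

\bibitem{LAC}
D.~Lim\'on Marruedo, T.~\'Alamo, and E.~F. Camacho, ``Input-to-state stable MPC for constrained discrete-time nonlinear systems with bounded additive uncertainties,'' in \emph{Proc. 41st IEEE Conf. Decision and Control}, 2002, pp.~4619--4624.

\bibitem{BR}
D.~P. Bertsekas and I.~B. Rhodes, ``On the minimax reachability of target sets and target tubes,'' \emph{Automatica}, vol.~7, no.~2, pp.~233--247, 1971.

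\bibitem{KM}
E.~C. Kerrigan and J.~M. Maciejowski, ``Robust feasibility in model predictive control: Necessary and sufficient conditions,'' in \emph{Proc. 40th IEEE Conf. Decision and Control}, 2001, pp.~728--733.

\bibitem{PBSGS}
A.~Parsi, M.~Bartos, A.~Srivastava, S.~Gros, and R.~S. Smith, ``Once upon a time step: A closed-loop approach to robust MPC design,'' arXiv:2303.11021, 2023.

\end{thebibliography}

\end{document}
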